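\documentclass[a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\cA{{\mathcal A}}
\def\cC{{\mathcal C}}
\def\cL{{\mathcal L}}
\def\cS{{\mathcal S}}
\def\eps{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\App}{App}
\DeclareMathOperator{\GOE}{GOE}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}
\title{Collapse of fixed-order moment relaxations for Gaussian QCQPs on a ball with linearly many constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider quadratically constrained quadratic programs on the unit ball of $\R^n$ with $O(n)$ equality or inequality constraints. The objective and these constraints have independent standard Gaussian quadratic parts. The linear and constant terms are deterministic and arbitrary, except that the matrix of linear terms has norm $O(\sqrt n)$. We prove that, with probability tending to one, the moment relaxation of any fixed order gives no better bound than Shor's relaxation on a slightly smaller ball. We also treat a Gaussian version of the planted test problems of Mai, Lasserre, Magron and Wang, with $\alpha n$ equations, and compute the limiting normalized value of every fixed order. This limit does not depend on the order, and it stays strictly below the normalized minimum for $0.087\le\alpha<7/3$.
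\end{abstract}
{\small\tableofcontents}

\section{Introduction}
This paper asks what is gained, on large instances, by passing from Shor's relaxation of a quadratically constrained quadratic program (QCQP) to a higher order of the Moment-SOS hierarchy \cite{las}. We answer the question for every fixed order and for a broad class of Gaussian instances.

Given quadratic polynomials $f,h_1,\dots,h_l$ in $n$ variables, a set $I\subseteq[l]:=\{1,\dots,l\}$ and $R>0$, consider
\begin{equation}\label{eq:qcqp}
f^\star:=\min\{f(x):\ |x|^2\le R,\quad h_j(x)\ge0\ (j\in I),\quad h_j(x)=0\ (j\notin I)\}.
\end{equation}
Let $\tau_k(R)$ be the value of its moment relaxation of order $k$, and put $\tau_k:=\tau_k(1)$. The case $k=1$ is Shor's relaxation.

\paragraph{Higher orders at large scale.}
For fixed $n$ and generic data, some finite order is exact \cite{nie}. However, order $k$ involves about $n^{2k}$ moments. Mai, Lasserre, Magron and Wang \cite{ctp} showed that a ball constraint gives every relaxation the constant trace property (CTP), so that conditional gradient methods apply. Their aim was to compute $\tau_2$ within $1\%$ for large nonconvex QCQPs, in order to improve on $\tau_1$. Their first test family consists of random QCQPs on the unit ball, with no equations or with $\lceil n/4\rceil$ equations through a planted point. This raises the question whether the improvement survives as $n$ grows.

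\paragraph{Known results on random instances.}
The closest earlier results fall into two groups.
\begin{itemize}
\item \textbf{The first order.} Burer and Ye \cite{by} proved exactness of Shor's relaxation for a class of random QCQPs with convex objective. Wang and K{\i}l{\i}n\c{c}-Karzan \cite{wk} studied exactness for Gaussian random and semi-random QCQPs with a fixed number of constraints.
\item \textbf{Higher orders.} For a Gaussian quadratic form on the Boolean cube, order two \cite{mrx}, and even order $n^{c}$ \cite{gjjpr}, is asymptotically no better than order one. There the feasible set is not random. Hsieh and Kothari \cite{hk} studied the refutation of overdetermined random polynomial systems. For quadratic equations they proved lower bounds at orders one and two, and they gave low-degree evidence for higher orders. Lower bounds for random tensors are proved in \cite{pr}.
\end{itemize}
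These results do not determine $\tau_k$ in \eqref{eq:qcqp} when $l$ is proportional to $n$. In that regime the constraints change the optimal value at leading order. An optimal solution of Shor's relaxation generally has a nonzero mean, which depends on all the data. One must build higher moments around this mean that satisfy every constraint exactly and lose almost nothing in the objective.

\paragraph{Contribution.} We prove three results. In each, $k$ is fixed and the dimension tends to infinity.
\begin{enumerate}
\item In Section \ref{sec:main} we assume that $l=O(n)$ and that $f,h_1,\dots,h_l$ have independent standard Gaussian quadratic parts. The other terms are deterministic, and the matrix of linear terms has norm $O(\sqrt n)$. For every fixed $\eps\in(0,1)$ we show that, with probability tending to one,
\[\tau_1(1)\le\tau_k(1)\le\tau_1(1-\eps).\]
Hence $\tau_k-\tau_1=o(\sqrt n)$ in probability if Shor's relaxation is feasible on some fixed smaller ball. The range of $f$ on the ball is of order $\sqrt n$.
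\item In Section \ref{sec:planted} we treat a Gaussian version of the planted family of \cite{ctp}, with $l/n\to\alpha>0$. We show that $\tau_k/\sqrt n$ tends to an explicit limit that does not depend on $k$. For $0.087\le\alpha<7/3$ the gap $f^\star-\tau_k$ is of order $\sqrt n$. At the ratio $\alpha=1/4$ used in \cite{ctp}, it exceeds $3\%$ of $|f^\star|$.
\item Both results rest on Theorem \ref{th:gadget}. It says that no fixed order refutes a linear number of equations ``Gaussian quadratic form $=$ prescribed linear form'' on the product of a sphere and a ball, under the same norm bound on the linear forms.
\end{enumerate}
The proof of Theorem \ref{th:gadget} starts from pseudo-calibration, due to Barak et al.\ \cite{bhk}. We obtain positivity by testing the moment matrix against its own powers, and then averaging over a radius. CTP enters the proof of the first result: it lets the conditional gradient method find the mean in a bounded number of steps, which leaves most of the Gaussian data unexamined.

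\section{Notation and preliminary results}
We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\R[x]_s$ for the polynomials of degree at most $s$. The constants $C,c>0$ do not depend on the dimension and may change from line to line. ``With high probability'' (whp) means with probability tending to one, uniformly over the allowed deterministic data. The symbols $o_P$ and $O_P$ refer to convergence and boundedness in probability.

\paragraph{Moment relaxation.}
A linear functional $L$ on $\R[x]_{2k}$ is \emph{feasible at order $k$} for a system of quadratic constraints if $L(1)=1$ and
\begin{itemize}
\item $L(p^2)\ge0$ for $p\in\R[x]_k$;
\item $L(gp^2)\ge0$ for $p\in\R[x]_{k-1}$ and each inequality $g\ge0$;
\item $L(hp)=0$ for $p\in\R[x]_{2k-2}$ and each equation $h=0$.
\end{itemize}
The value $\tau_k(R)$ is the infimum of $L(f)$ over such $L$, and is $+\infty$ if there is none. Put
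\[\cS_R:=\Big\{Z=\begin{pmatrix}1&x^\top\\x&X\end{pmatrix}\succeq0:\ \trace X\le R\Big\}.\]
A quadratic polynomial $h$ becomes an affine function $h(Z)$ when $xx^\top$ is replaced by $X$. Shor's relaxation minimizes $f(Z)$ over $\cS_R$ under the resulting affine constraints. With the slack $R-\trace X$ adjoined, it has constant trace $1+R$. The extreme points of $\cS_R$ have rank one \cite{pat}.

\paragraph{Gaussian matrices.}
A $\GOE(n)$ matrix is a standard Gaussian vector in the space of symmetric matrices with the Frobenius product. Its spectral edge is $\sqrt{2n}$. For independent $\GOE(n)$ matrices $A_1,\dots,A_l$ with $l=O(n)$, put $\cA X:=(\ip{A_j}{X})_{j\in[l]}$ and $\cA^\top y:=\sum_jy_jA_j$. A net argument and Gaussian concentration give
\begin{equation}\label{eq:inj}
\Pr\Big(\max_{|y|=1}\|\cA^\top y\|>(C+s)\sqrt n\Big)\le e^{-ns^2/2}\qquad(s\ge0).
\end{equation}

\paragraph{Gordon's inequality.}
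Let $\Phi_{ij},\Psi_{ij}$ be continuous centered Gaussian processes on a product of compact sets. Suppose $\E\Phi_{ij}\Phi_{i'j'}\ge\E\Psi_{ij}\Psi_{i'j'}$, with equality when $i=i'$. Then, for every continuous deterministic $\psi$, the variable $\min_i\max_j(\Phi+\psi)$ stochastically dominates $\min_i\max_j(\Psi+\psi)$ \cite{gor}.

As in \cite{toh}, we apply this to $\Phi=y\cdot\cA X+\phi(X)|y|g_0$ and $\Psi=\phi(X)\,g\cdot y+|y|\ip WX$. Here $\phi(X)\ge\|X\|_F$, and $g_0\in\R$, $g\in\R^l$ and $W\sim\GOE(n)$ are independent standard Gaussians. The covariances differ by $(|y||y'|-y\cdot y')(\phi(X)\phi(X')-\ip X{X'})\ge0$. So, when $X$, $y$ and $\phi$ are bounded,
\begin{align}
\min_X\max_y\,[y\cdot\cA X+\psi]&\succcurlyeq\min_X\max_y\,[\|X\|_F\,g\cdot y+|y|\ip WX+\psi],\label{eq:G1}\\
\max_y\min_X\,[y\cdot\cA X+\psi]&\preccurlyeq\max_y\min_X\,[\phi(X)\,g\cdot y+|y|\ip WX+\psi].\label{eq:G2}
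\end{align}
Here $\preccurlyeq$ is stochastic order up to an additive $O_P(1)$. Inequality \eqref{eq:G2} also holds with $\max_X$ in place of $\min_X$. Taking $\psi=-\sqrt{2n}\trace X$ in that version shows that, for fixed $\delta>0$,
\begin{equation}\label{eq:chevet}
|\cA Y|\le\sqrt{2n}\trace Y+\delta\sqrt l+o_P(\sqrt n)
\end{equation}
uniformly over $Y\succeq0$ with $\trace Y\le1$ and $\|Y\|_F\le\delta$.

\paragraph{Spiked matrices \cite{bgn}.}
Let $W\sim\GOE(n)$ and $\tilde W:=\sqrt{2/n}\,W$. Let $\Theta$ be deterministic and symmetric, of fixed rank, with fixed eigenvalues $\theta_1\ge\theta_2\ge\cdots$. For fixed $i$, the $i$-th largest eigenvalue of $\tilde W+\Theta$ tends to $\theta_i+1/\theta_i$ if $\theta_i>1$, and to $2$ otherwise. Suppose that $\theta_1>1$ is simple, with unit eigenvector $u_0$. Then the top unit eigenvector $u$ of $\tilde W+\Theta$ satisfies $(u\cdot u_0)^2\to1-\theta_1^{-2}$, and $u\cdot e\to0$ for deterministic unit vectors $e\perp u_0$.

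\section{Collapse for QCQPs with Gaussian quadratic parts}\label{sec:main}
This section states the general result and reduces it to one model system.

\subsection{Main result}
\begin{assumption}\label{ass}
We have $l\le\kappa n$ and $h_j(x)=x^\top A_jx+c_j^\top x+b_j$ for $j\in[l]$. The $A_j$ are independent $\GOE(n)$ matrices, and the $c_j,b_j$ are deterministic. The matrix $\mathbf C$ with rows $c_j^\top$ satisfies $\|\mathbf C\|\le\kappa\sqrt n$.
\end{assumption}

\begin{theorem}\label{th:main}
Fix $k\ge1$, $\kappa\ge1$ and $\eps\in(0,1)$, and put $\delta:=\eps/(5\sqrt\kappa+15)$. Let $h=(h_1,\dots,h_l)$ satisfy Assumption \ref{ass}, and let $\cC\subseteq\R^l$ be a deterministic closed convex set. Then whp the following implication holds. If
\[\dist(h(Z),\cC)\le\delta\sqrt n\quad\text{for some }Z\in\cS_{1-\eps},\]
then for some $z\in\cC$ the system $\{h(x)=z,\ |x|^2\le1\}$ is feasible at order $k$.
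\end{theorem}

\begin{corollary}\label{cor:main}
Fix $k,\kappa,\eps$ as above, and let the list $(f,h_1,\dots,h_l)$ in \eqref{eq:qcqp} satisfy Assumption \ref{ass}. Then whp
\[\tau_1(1)\le\tau_k(1)\le\tau_1(1-\eps).\]
If moreover $\tau_1(R_0)<\infty$ whp for some fixed $R_0<1$, then $\tau_k-\tau_1=o_P(\sqrt n)$.
\end{corollary}
\begin{proof}
By \eqref{eq:inj}, whp $|f(Z)-f(0)|\le C\sqrt n$ on $\cS_1$. Let $\theta$ run over a grid of mesh $\delta\sqrt n$ covering this range. Apply Theorem \ref{th:main} to the boundedly many sets
\[\cC_\theta=\{z:\ z_0\le\theta,\ z_j\ge0\ (j\in I),\ z_j=0\ (j\notin I)\}.\]
If $\tau_1(1-\eps)$ is finite, choose $\theta\le\tau_1(1-\eps)\le\theta+\delta\sqrt n$. The functional $L$ given by the theorem satisfies $L(h_jp)=z_jL(p)$. It is therefore feasible for \eqref{eq:qcqp}, and $L(f)=z_0\le\theta$.

The function $R\mapsto\tau_1(R)$ is convex. So $\tau_1(1-\eps)-\tau_1(1)\le C\eps\sqrt n/(1-R_0)$ for $\eps<1-R_0$, which gives the last statement.
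\end{proof}

\subsection{A system that no fixed order refutes}
\begin{theorem}\label{th:gadget}
Fix $k\ge1$ and $\kappa,\eta>0$. Let $l\le\kappa d$, let $A_1,\dots,A_l$ be independent $\GOE(2d)$ matrices, and let $J\in\R^{l\times2d}$ be deterministic with $\|J\|\le\kappa\sqrt d$. Then whp, as $d\to\infty$, the following system in $w=(w_1,w_2)\in\R^d\times\R^d$ is feasible at order $k$:
\begin{equation}\label{eq:gadget}
w^\top A_jw=(Jw)_j\quad(j\in[l]),\qquad|w_1|^2=1,\qquad|w_2|^2\le\eta.
\end{equation}
\end{theorem}
Appendix \ref{app} contains the proof. Note that $\kappa$ may be large and $\eta$ small.

\subsection{Two lemmas on Shor's relaxation}
Let Assumption \ref{ass} hold. Write $\cS:=\cS_{1-\eps}$ and $\Delta(Z):=\dist(h(Z),\cC)/\sqrt n$. By \eqref{eq:inj}, whp $h(\cS)$ lies within $C\sqrt n$ of $b$. After intersecting $\cC$ with a ball, we may thus assume that it is compact and nonempty. Let $s_\cC$ be its support function.

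The first lemma shows that the covariance $X-xx^\top$ need not contribute to the Frobenius norm.

\begin{lemma}\label{lem:diffuse}
Fix $\gamma>0$. Whp, for every $Z\in\cS$ there is $Z'\in\cS$ with $\|X'\|_F\le|x|^2+\gamma$ and $\Delta(Z')\le\Delta(Z)+\gamma$.
\end{lemma}
\begin{proof}
We have $\sqrt n\,\Delta(Z)=\max_{|y|\le1}[y\cdot h(Z)-s_\cC(y)]$. For $D\in\R$ and $q\ge0$, put
\[U(D,q):=\frac1{\sqrt n}\,\E\min_{Z\in\cS,\ |x|^2\le q}\Big(\ip WX+\max_{|y|=1}\big[y\cdot(\mathbf Cx+b+Dg)-s_\cC(y)\big]\Big).\]
The expression in parentheses is jointly convex in $(Z,D)$. Hence $U$ is convex and even in $D$, so it is nondecreasing for $D\ge0$. It is also $\sqrt\kappa$-Lipschitz in $D$. All the min-max values below are $O(1)$-Lipschitz in the Gaussian data, so they lie within $O_P(1)$ of their means. Let $D$ and $q$ run over a finite grid of small mesh $\gamma'$.

Apply \eqref{eq:G1} to the cell $\{D\le\|X\|_F\le D+\gamma',\ |x|^2\le q\}$. Whp $\Delta\ge U(D,q)_+-C\gamma'$ on this cell.

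Next, the minimax theorem gives
\[\sqrt n\min_{\|X\|_F\le q+\gamma'}\Delta(Z)=\Big(\max_{|y|=1}\ \min_{\|X\|_F\le q+\gamma'}[y\cdot h(Z)-s_\cC(y)]\Big)_+.\]
Apply \eqref{eq:G2} with the constant $\phi=q+\gamma'$, and bound $\max\min$ by $\min\max$. In the resulting problem, replacing the constraint $\|X\|_F\le q+\gamma'$ by $|x|^2\le q$ lowers the minimum by at most $o_P(\sqrt n)$. Indeed, $X-xx^\top$ can be replaced by a matrix of the same trace that is proportional to the projector on the $\lfloor\sqrt n\rfloor$ lowest eigenvectors of $W$. Thus whp
\[\min_{\|X\|_F\le q+\gamma'}\Delta\le U(q+\gamma',q)_++\gamma'.\]

Given $Z$, choose a cell containing it with $q\le|x|^2+\gamma'$. Since $\|X\|_F\ge|x|^2$, we have $D\ge q-2\gamma'$. Therefore $U(q+\gamma',q)\le U(D,q)+C\gamma'$, and the two bounds give the lemma.
\end{proof}

The second lemma adapts the usual proof that essential numerical ranges are convex; see \cite{lp}. Let $P_1,P_2$ be the coordinate projectors of $\R^d\times\R^d$.

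\begin{lemma}\label{lem:subspace}
Fix $s\ge1$. There is $c>0$ such that, with $d=\lfloor cn\rfloor$, the following holds whp. Let $N\subseteq\R^l$ be any subspace of dimension at most $s$, let $F\subseteq\R^n$ be any subspace of codimension at most $2s$, and let $p\in N$ satisfy $|p|\le(\sqrt2-\eps/2)\sqrt n$. Then there is a linear isometric embedding $E:\R^{2d}\to F$ with
\[E^\top(\cA^\top y)E=(y\cdot p)P_1\qquad\text{for all }y\in N.\]
\end{lemma}
\begin{proof}
For a fixed unit vector $y$, the matrix $\cA^\top y$ is $\GOE(n)$. Let $n_1=\lfloor c_1n\rfloor$, and consider the mean of its eigenvalues of ranks $n_1+1,\dots,2n_1$ from the top. By the semicircle law, its median exceeds $(\sqrt2-\eps/16)\sqrt n$ if $c_1$ is small. It is $n_1^{-1/2}$-Lipschitz, so it exceeds $(\sqrt2-\eps/8)\sqrt n$ with probability $1-e^{-\Omega(n^2)}$. Take a union bound over a net of size $e^{O(n)}$ and use \eqref{eq:inj}. Whp, for \emph{every} unit $y$, the matrix $\cA^\top y$ has $n_1$ eigenvalues above $(\sqrt2-\eps/4)\sqrt n$.

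Let $y_1,\dots,y_M$ be a fine net of the unit sphere of $N$, with $M$ bounded. Choose unit vectors $u_1,\dots,u_M\in F$ in turn, with $u_i^\top(\cA^\top y_i)u_i\ge(\sqrt2-\eps/4)\sqrt n$. Require each new vector to be orthogonal to $u$ and to $(\cA^\top y)u$, for every earlier vector $u$ and every $y\in N$. This is possible while the total codimension is below $n_1$.

Let $p_i$ be the projection of $\cA(u_iu_i^\top)$ on $N$. Since $|p_i|\le C\sqrt n$, the convex hull of the $p_i$ has support function at least $(\sqrt2-\eps/2)\sqrt n$ on the unit sphere of $N$. It therefore contains $p$ and $0$. A convex combination $\sum\pi_ip_i$ is the projection of $\cA(ee^\top)$ for the unit vector $e=\sum\sqrt{\pi_i}\,u_i$.

Repeat the construction $2d$ times, keeping all the orthogonality conditions. Aim at $p$ the first $d$ times and at $0$ afterwards. This uses codimension at most $2s+2dM(s+1)$, which is below $n_1$ for small $c$. The vectors $e$ are the columns of $E$.
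\end{proof}

\subsection{Proof of Theorem \ref{th:main}}
\emph{Step 1: conditional gradient.} We minimize $\Gamma(Z):=\Delta(Z)^2+\delta^2\|X\|_F^2$ over $\cS$. Start from the point $Z_0$ with $x=0$ and $X=0$. For $i=0,\dots,s-2$, do the following.
\begin{enumerate}
\item Let $z_i$ be the projection of $h(Z_i)$ on $\cC$. Put $y_i=h(Z_i)-z_i$ and query the matrix $\cA^\top y_i$.
\item Find a rank-one minimizer $\hat Z_i$ of $\ip{\nabla\Gamma(Z_i)}{\cdot}$ on $\cS$, with mean $x_i$. Query the vectors $A_jx_i$, $j\in[l]$.
\item Put $Z_{i+1}=Z_i+\frac2{i+2}(\hat Z_i-Z_i)$.
\end{enumerate}
Ties are broken measurably, so each query is a function of the earlier answers.

By the trace bound and \eqref{eq:inj}, whp $h(\cS)/\sqrt n$ has bounded diameter. So $\Gamma$ has a bounded curvature constant, and the last iterate $Z$ satisfies $\Gamma(Z)\le\min\Gamma+C/s$ \cite{jag}. Fix $s$ with $C/s\le\delta^4/2$. Let $\bar x$ be the mean of $Z$, and put $Y=X-\bar x\bar x^\top$.

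Under the hypothesis of the implication, $\min\Gamma\le2\delta^2$. Hence $\Delta(Z)\le2\delta$. Since $\|X\|_F^2\ge|\bar x|^4+\|Y\|_F^2$, Lemma \ref{lem:diffuse} gives $\min\Gamma\le\Gamma(Z)-\delta^2\|Y\|_F^2+C\gamma$. With $\gamma$ small, we conclude that $\|Y\|_F\le\delta$.

Let $z$ be the projection of $h(Z)$ on $\cC$, and put
\[r:=z-h(\bar x)=\cA Y+z-h(Z),\qquad\rho:=1-\eps/2-|\bar x|^2\in[\eps/2,1].\]
We have $\trace Y\le\rho-\eps/2$. By \eqref{eq:chevet} and the choice of $\delta$,
\[|r|/\sqrt n\le\sqrt2(\rho-\eps/2)+(\sqrt\kappa+3)\delta\le(\sqrt2-\eps/2)\rho.\]

\emph{Step 2: restriction to an affine subspace.} Query also $\cA^\top r$. Let $N$ be spanned by $r$ and the $y_i$. Let $V$ be spanned by the $x_i$, so that $\bar x\in V$. Let $F$ consist of the vectors orthogonal to $V$ and to $2(\cA^\top y)\bar x+\mathbf C^\top y$ for all $y\in N$.

Take $E$ from Lemma \ref{lem:subspace} with $p=r/\rho$. The conditions on $E$ involve only the answers to the queries, so we choose $E$ as a function of those answers. Substituting $x=\bar x+\sqrt\rho\,Ew$ gives
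\[y\cdot(h(x)-z)=-y\cdot r+\sqrt\rho\,\big(2(\cA^\top y)\bar x+\mathbf C^\top y\big)\cdot Ew+\rho\,w^\top E^\top(\cA^\top y)Ew.\]
For $y\in N$ this equals $(y\cdot r)(|w_1|^2-1)$. For the vectors $y=e_j$ of an orthonormal basis of $N^\perp$, it equals $\rho\,(w^\top A_j'w-(Jw)_j)$ with $A_j'=E^\top(\cA^\top e_j)E$. The matrix $J$ is a function of the answers, and whp $\|J\|\le C\sqrt d$. Also,
\[1-|x|^2=\tfrac\eps2(1-\rho)+\rho\big(\tfrac\eps2-|w_2|^2\big)-\rho(|w_1|^2-1).\]

\emph{Step 3: the unexamined data.} Every queried linear functional of the Gaussian vector $(A_j)$ is orthogonal to $N^\perp\otimes\mathrm{Sym}^2(V^\perp)$. Condition on the answers one round at a time, as in \cite{bol}. The component in this subspace remains standard Gaussian, so the $A_j'$ are conditionally independent $\GOE(2d)$ matrices.

Theorem \ref{th:gadget} with $\eta=\eps/2$ now gives whp a feasible functional $L'$ for \eqref{eq:gadget}. By Step 2, the functional $p\mapsto L'(p(\bar x+\sqrt\rho\,Ew))$ is feasible for $\{h(x)=z,\ |x|^2\le1\}$.\qed

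\section{Dense Gaussian QCQPs with a planted point}\label{sec:planted}
We now turn to the first test family of \cite[Section 5.1]{ctp}, with Gaussian in place of uniform coefficients. Its constant terms depend on its quadratic parts, so Corollary \ref{cor:main} does not apply directly.

\subsection{The value of every fixed order}
Let $v(x)=(1,x)$, and let $G_0,\dots,G_l$ be independent $\GOE(n+1)$ matrices. Let $a$ be an independent point of the unit ball with $|a|\to1$ in probability, for instance a uniform point. Consider \eqref{eq:qcqp} with $R=1$, $I=\emptyset$ and
\begin{equation}\label{eq:planted}
f(x)=v(x)^\top G_0v(x),\qquad h_j(x)=v(x)^\top G_jv(x)-v(a)^\top G_jv(a).
\end{equation}
For real $m,\lambda$ with $1+m^2\le\lambda\le2$, define
\begin{gather*}
\omega(m,\lambda):=\sqrt2\,\big(\sqrt{\lambda(\lambda-1-m^2)}+2-\lambda\big),\qquad D(m,\lambda):=\sqrt{\lambda^2-2(1+m)^2+4},\\
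e(\alpha):=\Big(\max_{m,\lambda}\ \big[\omega(m,\lambda)^2-\alpha D(m,\lambda)^2\big]\Big)^{1/2}.
\end{gather*}
Put $e_0(\alpha):=2\sqrt2\,(1-\alpha)/\sqrt{2-\alpha}$ for $\alpha<1$, and $e_0(\alpha):=0$ for $\alpha\ge1$. Let $\alpha_c=0.086\ldots$ be the root in $(0,1)$ of $(1-\sqrt\alpha)(2-\alpha)^2=2(1+\sqrt\alpha)$.

\begin{theorem}\label{th:planted}
In the model \eqref{eq:planted}, let $l/n\to\alpha\in(0,\infty)$.
\begin{enumerate}
\item For every fixed $k\ge1$, $\tau_k/\sqrt n\to-e(\alpha)$ in probability.
\item One has $f^\star/\sqrt n\ge-e_0(\alpha)-o_P(1)$. Moreover $e(\alpha)>e_0(\alpha)$ for $\alpha_c<\alpha<7/3$.
\end{enumerate}
\end{theorem}
For example, the point $(m,\lambda)=(0.12,1.56)$ gives $e(1/4)>1.6528$, while $e_0(1/4)<1.6036$. So at $\alpha=1/4$ every fixed order has, whp, a relative gap above $3\%$.

For the proof, we condition on $a$ and use the notation
\[\hat a=a/|a|,\qquad Z_a=v(a)v(a)^\top,\qquad D(Z)=\|Z-Z_a\|_F,\qquad\omega(Z)=\ip WZ/\sqrt n,\]
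where $W\sim\GOE(n+1)$. Let $\mathcal U$ be the span of $v(0)$ and $v(\hat a)$. Replacing $a$ by $\hat a$ changes $Z_a$ by $o(1)$ in trace norm, and we do so freely when estimating $D$ and $\omega$.

\subsection{Upper bound at order $k$}
We always have $\tau_k\le f(a)=O_P(1)$. By continuity, it suffices to show that whp $\tau_k\le-e\sqrt n$ whenever $e>0$, $e^2<\omega(m,\lambda)^2-\alpha D(m,\lambda)^2$ and $1+m^2<\lambda<2$.

Restrict the problem to $x=m\hat a+\sqrt{1-m^2}\,x'$, with $x'$ in the unit ball of $\hat a^\perp$. Condition on the restrictions of the maps $G_j$ to $\mathcal U$. After division by $1-m^2$, the restricted polynomials whp satisfy Assumption \ref{ass}. Let $\cS'\subseteq\cS_1$ be the image of the set $\cS_{1-\eps}$ of the restricted problem. By Theorem \ref{th:main}, it suffices to show that $(f,h)(\cS')$ is within $o_P(\sqrt n)$ of $(-\infty,-e\sqrt n]\times\{0\}$.

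We first construct a test point. Put $r=\sqrt{1-(1+m^2)/\lambda}$ and $u_0=v(m\hat a)/\sqrt{1+m^2}$. The top eigenvector $u$ of $\tilde W+u_0u_0^\top/r$ satisfies $u^\top\tilde Wu\to2r$. With a suitable sign, $\sqrt\lambda\,u$ is within $o_P(1)$ of a vector $v(x)$ with $\hat a\cdot x=m$ and $|v(x)|^2=\lambda$. Add to $v(x)v(x)^\top$ a matrix of trace $2-\lambda$ that is proportional to the projector on the top $\lfloor\sqrt n\rfloor$ eigenvectors of $W$ compressed to $\mathcal U^\perp$. Then mix in $v(m\hat a)v(m\hat a)^\top$ with weight $\eps$. Whp this gives $Z\in\cS'$ with
\begin{equation}\label{eq:test}
\omega(Z)\ge\omega(m,\lambda)-C\eps,\qquad D(Z)\le D(m,\lambda)+C\eps.
\end{equation}

By the minimax theorem and \eqref{eq:G2}, applied conditionally on $G_0$, the distance in question is
\[\preccurlyeq\max_{y_0\ge0,\ y_0^2+|y|^2\le1}\ \min_{Z\in\cS'}\big[y_0e\sqrt n+|y||g|D(Z)+\ip{y_0G_0+|y|W}Z\big].\]
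The bracket is homogeneous in $(y_0,|y|)$. When $y_0^2+|y|^2=1$, the matrix $-(y_0G_0+|y|W)$ is $\GOE(n+1)$. Use \eqref{eq:test} for this matrix, for each pair $(y_0,|y|)$ in a finite net of the quarter circle. By Cauchy--Schwarz, whp every inner minimum on that circle is at most
\[\sqrt n\,\big(\sqrt{e^2+\alpha D(m,\lambda)^2}-\omega(m,\lambda)+C\eps\big).\]
This is negative for small $\eps$, which proves the upper bound.

\subsection{Lower bounds}
\begin{lemma}\label{lem:lower}
Let $\mathcal T\subseteq\cS_1$ be closed and deterministic, and let $e\ge0$. Suppose that $\omega(Z)\le\sqrt{e^2+\alpha D(Z)^2}+o_P(1)$ uniformly on $\mathcal T$. Then $f(Z)\ge-(e+o_P(1))\sqrt n$ for all $Z\in\mathcal T$ with $h(Z)=0$.
\end{lemma}
\begin{proof}
We may assume $e>0$. Cut $\mathcal T$ into shells $D_0\le D(Z)\le D_0+\eps$. On each shell apply \eqref{eq:G1}, conditionally on $G_0$, with $X=Z-Z_a$ and $|y|=\gamma:=\sqrt\alpha D_0/e$. This gives
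\[\min[f(Z)+\gamma|h(Z)|]\succcurlyeq\min[\gamma|g|D(Z)+\ip{G_0+\gamma W}Z].\]
Whp the right side, divided by $\sqrt n$, is at least
\[\gamma\sqrt\alpha D_0-\sqrt{1+\gamma^2}\sqrt{e^2+\alpha D_0^2}-C\eps=-e-C\eps.\qedhere\]
\end{proof}

\paragraph{Shor's relaxation.}
For $m\in(0,1)$ put $\theta=1+1/m$. Let $r\in(0,1)$ be the unique solution of
\begin{equation}\label{eq:r}
\frac{1+m^2}{1-r^2}=\min\{2,\ \theta(1-r)^2\},
\end{equation}
and let $\lambda$ be the common value. Put
\[\sigma=r\theta,\quad\nu=1/m-m,\quad\mu=\theta(1+r^2)-\lambda,\quad\omega_*=\omega(m,\lambda)=\sqrt2(r\lambda+2-\lambda),\quad D_*=D(m,\lambda).\]
By \eqref{eq:r}, $\mu\ge2\sigma$ and $(\mu-2\sigma)(2-\lambda)=0$.

The matrix $\Theta=Z_{\hat a}+\nu\,v(0)v(0)^\top$ has the nonzero eigenvalues $\theta$ and $1-m$, and its top eigenvector is $v(m\hat a)$. We claim that $1-m\le\sigma$, that is, $r\ge r_0:=m(1-m)/(1+m)$. Since $r_0\le(1-m)/2$, we have $r_0^2\le(1-m^2)/2$ and $(1-r_0)(1-r_0^2)\ge m$. Also $\theta(1-r_0)=(1+m^2)/m$. So at $r_0$ the left side of \eqref{eq:r} is at most the right side, which proves the claim.

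The results on spiked matrices now give
\[\Theta+\sigma\tilde W-\mu I\preceq Z_*+o_P(1)I,\qquad D(Z_*)\to D_*,\]
where $Z_*=\lambda uu^\top$ and $u$ is the top eigenvector. Pair this inequality with $Z\in\cS_1$, whose trace is at most $2$:
\[\sqrt2\sigma\,\omega(Z)-\tfrac12D(Z)^2\le\tfrac12\lambda^2+2\mu-\nu-2-\tfrac12\|Z-Z_*\|_F^2+o_P(1).\]
The constant $\frac12\lambda^2+2\mu-\nu-2$ equals $\sqrt2\sigma\omega_*-\frac12D_*^2$. To check this, use $2\mu=\lambda\mu+2\sigma(2-\lambda)$ and $\lambda\theta(1-r^2)=\nu+(1+m)^2$. Moreover $\|Z-Z_*\|_F\ge|D(Z)-D_*|-o_P(1)$. With $\alpha_m:=\omega_*/(\sqrt2\sigma)$, we obtain
\[\omega(Z)\le\omega_*+\frac{\alpha_mD_*}{\omega_*}\,(D(Z)-D_*)+o_P(1).\]
Taking $Z=Z_a$ shows that $\beta_m:=\omega_*^2-\alpha_mD_*^2\ge0$. By Cauchy--Schwarz,
\begin{equation}\label{eq:envelope}
\omega(Z)\le\frac{\beta_m+\alpha_mD_*D(Z)}{\omega_*}+o_P(1)\le\sqrt{\beta_m+\alpha_mD(Z)^2}+o_P(1).
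\end{equation}

The function $\alpha_m=(r\lambda+2-\lambda)/(r\theta)$ is continuous in $m$ and tends to $0$ as $m\to0$. As $m\to1$, equation \eqref{eq:r} becomes $(1-r)^3(1+r)=m(1+m^2)/(1+m)$. Then $r\sim\frac34(1-m)$ and $2-\lambda\sim2(1-m)$, so $\alpha_m\to7/3$ and $\beta_m\to0$.

If $\alpha<7/3$, choose $m$ with $\alpha_m=\alpha$, and note that $\beta_m\le e(\alpha)^2$. If $\alpha\ge7/3$, let $m\to1$ in \eqref{eq:envelope}. In both cases Lemma \ref{lem:lower} gives $\tau_1\ge-(e(\alpha)+o_P(1))\sqrt n$. This completes part 1 of Theorem \ref{th:planted}.

\paragraph{The true minimum.}
Let $Z=v(x)v(x)^\top$, and put $m=\hat a\cdot x$, $\lambda=|v(x)|^2$ and $r^2=1-(1+m^2)/\lambda$. Let $P_{\mathcal U}$ be the projector on $\mathcal U$. For fixed $s\in(0,1)$, the top eigenvalue of $\tilde W+P_{\mathcal U}/s$ tends to $s+1/s$. So $\ip{\tilde W}Z\le\lambda(s+r^2/s)+o_P(1)$. Letting $s$ run over a grid gives, uniformly in $x$,
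\[\omega(Z)\le\sqrt{2\lambda(\lambda-1-m^2)}+o_P(1).\]
For $\alpha\le1$, the function $2\lambda(\lambda-1-m^2)-\alpha D(m,\lambda)^2$ is convex in $\lambda$. It is nonpositive at $\lambda=1+m^2$. At $\lambda=2$ its maximum is $e_0(\alpha)^2$, attained at $m=\alpha/(2-\alpha)$. It decreases with $\alpha$, so it is at most $e_0(\alpha)^2$ for all $\alpha$. Lemma \ref{lem:lower}, applied to the rank-one matrices, gives the bound on $f^\star$.

It remains to compare $e$ and $e_0$. For $\alpha<1$, consider $\omega^2-\alpha D^2$ at $(m,\lambda)=(\alpha/(2-\alpha),2)$. Its value is $e_0(\alpha)^2$. Its derivative in $\lambda$ is $4((1-r)^2-\alpha)$, with $r=\sqrt{2(1-\alpha)}/(2-\alpha)$. This is negative exactly when $\alpha>\alpha_c$, and then $e(\alpha)>e_0(\alpha)$. Finally, along $m=1-s$, $\lambda=1+m^2+\frac98s^2$ with $s\to0$, we have $\omega^2/D^2\to7/3$. So $e(\alpha)>0$ for $1\le\alpha<7/3$. This proves part 2.\qed

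\section{Conclusion}
For QCQPs on a ball with linearly many constraints, independent Gaussian quadratic parts and linear terms of norm $O(\sqrt n)$, no fixed order of the hierarchy asymptotically beats Shor's relaxation on a slightly smaller ball. On the planted Gaussian family all fixed orders have the same limit, also in a range where that limit is far from the minimum. Large instances of this kind test the speed of a solver, but they do not display the strength of higher relaxations.

The results are asymptotic and come with no rate, so they do not exclude a useful gain at $n\le100$. They do not cover uniform coefficients, or structured problems such as optimal power flow. It would be interesting to prove universality, and to find how fast $k$ must grow before the bound improves.

\appendix
\section{Appendix: proof of Theorem \ref{th:gadget}}\label{app}
Put $t_0=\eta^{-1/2}$ and $t_1=t_0+1$. For $t\in[0,t_1]$ and variables $\zeta=(\xi,u)\in\R^d\times\R^d$, put $z=(t\xi,u)$ and
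\[g_j=\frac{z^\top A_jz}d-\frac{t\,(Jz)_j}{\sqrt d}\quad(j\in[l]),\qquad g_{l+1}=\frac{|\xi|^2-d}{\sqrt d},\qquad g_{l+2}=\frac{|u|^2-d}{\sqrt d}.\]
For $t>0$, the substitution $w=z/(t\sqrt d)$ turns the equations of \eqref{eq:gadget} into multiples of $g_1,\dots,g_{l+1}$. The equation $g_{l+2}=0$ then reads $|w_2|^2=t^{-2}$. Let $I_{t,s}=\sum_jg_j\R[\zeta]_{s-2}$.

For each $t$ we construct a functional that vanishes on $I_{t,2k}$ and is almost positive. For small $t$ it is strictly positive modulo the constraints. Because the dependence on $t$ has bounded degree, the average over $[t_0,t_1]$ turns out to be exactly positive.

\paragraph{Conventions.}
Constants may depend on $k,\kappa,\eta$ and on a truncation degree $D$, which will depend only on $k$. Exponents written $c_k$ depend on $k$ but not on $D$. We write $X\lesssim d^a$ if the norm of $X$ is $O(d^a)$ in $L^r$ for every fixed $r<\infty$. A function of $t$ is \emph{tame} if it is a polynomial of bounded degree divided by a bounded power of $1+t^2$. Scalar tame functions lie in a fixed finite-dimensional space, on which all norms are equivalent.

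Polynomials carry the inner product $\ip p{p'}=(p(\partial)p')(0)$. The adjoint of multiplication by $p$ is $p(\partial)$, and $\|pp'\|\le C\|p\|\|p'\|$ in bounded degree. For Mehler's formula, Wick products and hypercontractivity we refer to \cite{jan}.

Put $\chi=1+d^{-1/2}\max_{|y|=1}\|\cA^\top y\|$. By \eqref{eq:inj}, $\Pr(\chi>C_0+s)\le e^{-ds^2/2}$ for some constant $C_0$. Let $\Omega$ be the event $\chi\le C_0+1$.

\subsection{Tensor diagrams}
Let $T=(A_j/d)_{j\in[l]}\in\R^l\otimes\R^{2d}\otimes\R^{2d}$. Contracting one slot of $T$ with a unit vector gives a matrix of norm at most $\chi/\sqrt d$. A \emph{flattening} of a tensor is the matrix obtained by splitting its slots into nonempty left and right groups. Every flattening of $T$ has norm at most $C\chi$.

A \emph{diagram} $\Gamma$ is a multigraph whose vertices have degree one (\emph{legs}) or three (\emph{nodes}), possibly together with vertex-free circles. Each node carries a copy of $T$. Each edge or circle carries a deterministic matrix of the appropriate size and of norm $O(1)$. Contraction gives a tensor $[\Gamma]$ with one slot per leg; a circle contributes a trace.

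Let $c(\Gamma)$ be the number of components. A tensor is \emph{admissible} if it is a linear combination of $O(1)$ terms $d^{1-c(\Gamma)}[\Gamma]$, with diagrams of bounded size and deterministic bounded coefficients. For a tensor $K$ with $p\ge2$ slots, let $\|K\|_*$ be the largest norm of a flattening. Put $\|K\|_*=|K|/\sqrt d$ if $p=1$, and $\|K\|_*=|K|/d$ if $p=0$. For $p\ge1$ we have $\|K\|_F\le C\sqrt d\,\|K\|_*$.

\begin{lemma}\label{lem:bounded}
If $K$ is admissible, then $\|K\|_*\le C\chi^C$.
\end{lemma}
\begin{proof}
We first bound $\|[\Gamma]\|_*$ for connected $\Gamma$, by induction on the number of nodes. The bound is homogeneous in each edge matrix, and it is clear when there are no nodes.

Let $p=1$, and remove the node next to the leg. What remains is one connected diagram with two legs, or two diagrams with one leg each. In both cases it is a matrix of nuclear norm at most $C\chi^Cd$. Hence $|[\Gamma]|\le C\chi^C\sqrt d$.

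Let $p\ge2$. Suppose that some bridge cuts off a part with no legs. That part is a vector of norm at most $C\chi^C\sqrt d$. Contracting it with the adjacent node gives a matrix of norm at most $C\chi^C$, which we absorb into an edge. Induction then applies.

If there is no such bridge, fix a flattening. Merge the left legs into a source and the right legs into a sink, and join these two vertices by an edge. The resulting graph has no loops and no cut vertices, since a loop or a cut at a node of degree three would produce a bridge of the excluded kind. By the $st$-numbering theorem \cite{lec}, its vertices can be ordered from source to sink so that each node has an earlier and a later neighbor. The flattening of $[\Gamma]$ is then a product of flattenings of $T$ and of edge matrices, each tensored with an identity. Its norm is at most $C\chi^C$.

For $p=0$, cut an edge and use the cases $p=1$ and $p=2$.

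Now let $\Gamma$ be disconnected. A component without legs is at most $C\chi^Cd$ and cancels one factor $1/d$. Suppose that $c\ge2$ components have legs. Each has Frobenius norm at most $C\chi^C\sqrt d$, and $d^{1-c}d^{c/2}\le1$.
\end{proof}

The next lemma is a minimum-cut bound of the kind known for graph matrices \cite{amp}. It uses the following consequence of decoupling \cite{ag} and the iterated noncommutative Khintchine inequality \cite{hp,blnv}. Let a matrix of size $d^{O(1)}$ be the contraction of a deterministic tensor with the $v$-th Wick power of a standard Gaussian vector. Assign each of the $v$ Gaussian slots to the rows or to the columns. Then the expected norm of the matrix is at most $C(\log d)^{v/2}$ times the largest norm of the deterministic matrices so obtained.

\begin{lemma}\label{lem:trees}
Fix a flattening of an admissible tensor $K$. Up to an error of norm $o_P(1)$, it is a linear combination of diagrams of two types:
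\begin{enumerate}
\item[(i)] a tree in which one edge separates the left legs from the right legs;
\item[(ii)] two trees, one carrying all left legs and the other all right legs.
\end{enumerate}
These diagrams arise from those of $K$ by Wick contractions of nodes and deletion of circles.
\end{lemma}
\begin{proof}
Use induction on the number $v$ of nodes. Deleting a circle only changes the coefficient by a bounded factor, so assume that $\Gamma$ has none.

By Wick's formula, $[\Gamma]$ differs from its Wick-ordered version $:\![\Gamma]\!:$ by terms in which pairs of nodes are replaced by their covariance. One such replacement removes two nodes, joins their half-edges in three pairs, and gives a factor $O(d^{-2})$. Each affected component of the new diagram contains one of the three joins, so $c(\Gamma)$ increases by at most two. These terms are therefore admissible, and they have fewer nodes.

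Let $\Gamma$ have $p$ legs, $c$ components and cycle rank $b$. It has $(3v+p)/2$ edges, and $v=p+2b-2c$. Let $s$ be the least number of edges separating the left legs from the right legs. Write each $A_j$ as the symmetric part of a matrix with independent standard Gaussian entries. Once the nodes are assigned to the two sides, an edge contributes its operator norm $O(1)$ if it crosses, and its Frobenius norm $O(\sqrt d)$ otherwise. Thus, up to logarithms,
\[\E\big\|d^{1-c}:\![\Gamma]\!:\big\|\le Cd^{\,1-c-v+(3v+p)/4-s/2}=Cd^{\,1-(c+b+s)/2}.\]
This tends to zero unless $(c,b,s)$ is $(1,0,1)$ or $(2,0,0)$. These are the types (i) and (ii), and such diagrams are kept unchanged.
\end{proof}

\subsection{Division by the constraints}
Put $B_j=P_2A_jP_2/d$ for $j\in[l]$, $B_{l+1}=P_1/\sqrt d$ and $B_{l+2}=P_2/\sqrt d$. Let $Q_j=\zeta^\top B_j\zeta$. Order bidegrees in $(\xi,u)$ first by total degree and then by degree in $u$. Then $Q_j$ is the leading part of $g_j$, for every $t$. Define
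\[H_s=\{p\in\R[\zeta]_s:\ Q_j(\partial)p=0\text{ for all }j\}.\]

\begin{lemma}\label{lem:division}
Whp, for all $t\in[0,t_1]$ and $s\le2k$, one has $\R[\zeta]_s=H_s\oplus I_{t,s}$. The projection $R_t$ on the first summand is a polynomial in $t$ of bounded degree. Moreover $p-R_tp=\sum_jg_j\psi_j$ with $\deg\psi_j\le s-2$ and $\|\psi_j\|\le d^{c_k}\|p\|$.
\end{lemma}
\begin{proof}
The commutator $[Q_i(\partial),Q_j]$ equals $2\trace(B_iB_j)+4\zeta^\top B_jB_i\partial$. Hence
\begin{align*}
\Big\|\sum_jQ_j\psi_j\Big\|^2={}&\sum_{i,j}2\trace(B_iB_j)\ip{\psi_i}{\psi_j}+4\sum_{i,j,a,b}(B_jB_i)_{ab}\ip{\partial_a\psi_i}{\partial_b\psi_j}\\
&+\sum_{i,j}\ip{Q_j(\partial)\psi_i}{Q_i(\partial)\psi_j}.
\end{align*}
The matrices $B_1,\dots,B_l$ are $O(d)$ independent Gaussian vectors in dimension $d(d+1)/2$. So the Gram matrix in the first sum is $\succeq(1-o_P(1))I$.

The matrix in the second sum has rows $(i,a)$ and columns $(j,b)$, and its norm is $o_P(1)$. For $i,j\le l$ this follows from Lemma \ref{lem:trees}, since neither this two-node diagram nor its contractions have type (i) or (ii). The remaining rows and columns have norm at most $C\chi/\sqrt d$.

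Call $\psi$ a \emph{trivial relation} if $\psi_j=\sum_iQ_i\varphi_{ij}$ with $\varphi$ antisymmetric. If $\psi$ is orthogonal to all trivial relations, then $Q_i(\partial)\psi_j=Q_j(\partial)\psi_i$. The third sum is then nonnegative, and whp $\|\sum Q_j\psi_j\|^2\ge\frac12\sum\|\psi_j\|^2$ in degree at most $2k$. So all relations among the $Q_j$ in these degrees are trivial. Also, bidegree by bidegree, each $p$ can be written as
\[p=\Pi p+\sum_jQ_j\psi_j(p).\]
Here $\Pi$ is the orthogonal projector on $H_{2k}$, the $\psi_j$ are linear, and $\sum\|\psi_j(p)\|^2\le2\|p\|^2$.

The map $N_tp=\sum_j(Q_j-g_j)\psi_j(p)$ lowers the bidegree, so it is nilpotent. On $\Omega$ its norm is $O(\sqrt d)$. Put $R_t=\Pi\sum_iN_t^i$. Then $p-R_tp=\sum_jg_j\psi_j(\sum_iN_t^ip)$, as required.

To see that the sum is direct, let $h=\sum g_j\psi_j\in H_s$. Consider the highest bidegree occurring among the $Q_j\psi_j$, and let $\psi^\circ_j$ be the corresponding components. Then $\sum Q_j\psi_j^\circ$ lies both in $H_s$ and in its orthogonal complement, so it vanishes. Thus $\psi_j^\circ=\sum_iQ_i\varphi_{ij}$ with $\varphi$ antisymmetric and bihomogeneous entries. Replacing $\psi_j$ by $\psi_j-\sum_ig_i\varphi_{ij}$ preserves $h$ and lowers the highest bidegree. Repeating this gives $h=0$.
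\end{proof}

\subsection{An approximate solution}
Let $\xi,u$ be independent and uniform on the sphere of radius $\sqrt d$. Put
\[S=\frac{zz^\top}{(1+t^2)d},\qquad q=\cA S,\qquad\mu=\frac{t\,Jz}{(1+t^2)\sqrt d}.\]
Then $g_j=(1+t^2)(q_j-\mu_j)$ for $j\in[l]$. Since $\|S\|_F=1$, the vector $q$ is standard Gaussian given $\zeta$. Define $\mathsf H_i(a,b)=\sum_{|\alpha|=i}\mathrm{He}_\alpha(a)\mathrm{He}_\alpha(b)/\alpha!$, where the $\mathrm{He}_\alpha$ are the Hermite polynomials on $\R^l$. Mehler's formula reads
\begin{equation}\label{eq:mehler}
\sum_i\beta^i\mathsf H_i(a,b)=(1-\beta^2)^{-l/2}\exp\frac{2\beta\,a\cdot b-\beta^2|a|^2-\beta^2|b|^2}{2(1-\beta^2)}.
\end{equation}
Put $L_i(p)=\E_\zeta[\mathsf H_i(\mu,q)\,p(\zeta)]$ and $L_{\le s}=\sum_{i\le s}L_i$. The kernel $\sum_{i\le s}\mathsf H_i$ reproduces polynomials of degree at most $s$. So, for every polynomial $P(A,\zeta)$ of degree at most $s$ in $A$,
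\begin{equation}\label{eq:calib}
\E_A\,L_{\le s}(P(A,\cdot))=\E_\zeta\,\E_A[P(A,\zeta)\mid q=\mu].
\end{equation}
This is the pseudo-calibration identity of \cite{bhk}.

\begin{lemma}\label{lem:decay}
For $p\le2k$, and uniformly in $i\le\log^2d$, one has $\|L_i(\zeta^{\otimes p})\|_F\lesssim d^{p/2-i/8}$.
\end{lemma}
\begin{proof}
Let primes denote an independent copy of $\zeta$. Orthogonality of Hermite polynomials gives
\[\E\|L_i(\zeta^{\otimes p})\|_F^2=\E\big[(\zeta\cdot\zeta')^p\ip S{S'}^i\,\mathsf H_i(\mu,\mu')\big].\]
Apply Cauchy's estimate to \eqref{eq:mehler} on $|\beta|=d^{-1/2}$. Since $|\mu|^2\le Cd$, this gives $|\mathsf H_i(\mu,\mu')|\le Cd^{i/2}\exp(2|\mu\cdot\mu'|/\sqrt d)$. Given $\zeta'$, both $\mu\cdot\mu'/\sqrt d$ and $z\cdot z'/\sqrt d$ are subgaussian with bounded constants. In particular $\E\ip S{S'}^{2i}\le(Ci/d)^{2i}$. By Cauchy--Schwarz, the second moment is at most $Cd^p(Ci/\sqrt d)^i$. By hypercontractivity, passing to $L^r$ costs a factor at most $r^{i/2}$.
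\end{proof}

Define tensors $K_{p,i}$ by the identity of formal power series
\[\log\frac{\sum_i\beta^iL_i(e^{\theta\cdot\zeta})}{\sum_i\beta^iL_i(1)}=\sum_{p\ge1,\ i\ge0}\frac{\beta^i}{p!}\ip{K_{p,i}}{\theta^{\otimes p}}.\]
Put $K_p=\sum_{i\le D}K_{p,i}$ and $K(\theta)=\sum_{p\le2k}\ip{K_p}{\theta^{\otimes p}}/p!$. Let $\cL_t$ be the functional on $\R[\zeta]_{2k}$ with these cumulants, so that $\cL_t(e^{\theta\cdot\zeta})=e^{K(\theta)}$ up to degree $2k$. It is a polynomial of bounded degree in $A$, it is tame in $t$, and $\cL_t(1)=1$.

\begin{lemma}\label{lem:approx}
The following statements hold.
\begin{enumerate}
\item Each $K_p$ is admissible.
\item For $D\le s\le\log^2d$, one has $L_{\le s}-L_{\le D}(1)\,\cL_t\lesssim d^{k-D/8}$. Also $L_{\le D}(1)-1\lesssim d^{-1/8}$.
\item Whp, $|\cL_t(g_j\psi)|\le d^{c_k-D/8}\|\psi\|$ for all $t$, all $j$ and all $\psi\in\R[\zeta]_{2k-2}$.
\end{enumerate}
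\end{lemma}
\begin{proof}
1. The factor $(1-\beta^2)^{-l/2}$ in \eqref{eq:mehler} cancels in the quotient. So $K_{p,i}$ is a fixed linear combination of joint cumulants of $p$ copies of $\zeta$ and at most $i$ variables from the list $\mu\cdot q$, $|\mu|^2$, $|q|^2$. Each of these variables is a connected diagram with $\zeta$ on its legs.

Split each variable into parts that are homogeneous in $\xi$ and in $u$. We show by induction on $b$ that the joint cumulant of any such parts $F_1,\dots,F_b$ is admissible. For a standard Gaussian vector in place of $\zeta$, the cumulant is a sum of connected diagrams, by Wick's formula. Write that Gaussian vector as $(r_1\xi,r_2u)$ with independent radii $r_1,r_2$. Then $F_i$ becomes $\rho_iF_i$, with $\rho_i$ a monomial in $r_1,r_2$. The Leonov--Shiryaev formula \cite{ls} gives
\[\cum(\rho_1F_1,\dots,\rho_bF_b)=\sum_{\pi,\pi'}\cum_\pi(F)\,\cum_{\pi'}(\rho).\]
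The sum is over pairs of partitions of $[b]$ whose join has one block, and $\cum_\pi$ is the product of the cumulants of the blocks of $\pi$. Such pairs satisfy $|\pi|+|\pi'|\le b+1$.

A joint cumulant of $s$ of the $\rho_i$ is $O(d^{1-s})$. To see this, note that $\log\E r_1^x$ equals $\log\Gamma((d+x)/2)$ up to an affine function of $x$. Taking finite differences gives $\log\E\prod_{i\in V}\rho_i=\sum_{\emptyset\ne B\subseteq V}a_B$ with $a_B=O(d^{1-|B|})$. Up to a bounded factor, the cumulant is the sum of $\prod_B(e^{a_B}-1)$ over connected covering families of sets $B$ with $|B|\ge2$. Each such family has $\sum(|B|-1)\ge s-1$.

Consequently $\cum_{\pi'}(\rho)=O(d^{1-|\pi|})$. By induction, all terms with $|\pi|\ge2$ are admissible. The terms with $|\pi|=1$ add up to $\cum(F_1,\dots,F_b)\,\E\prod\rho_i$, and $\E\prod\rho_i\to1$. This completes the induction.

2. Say that a power series in $\beta$ has weight $p$ if its $i$-th coefficient is $\lesssim d^{p/2-i/8}$ for each fixed $i$. Weights add under products. By Lemma \ref{lem:decay}, the series $\sum\beta^iL_i(\zeta^{\otimes p})$ has weight $p$. Since $L_0(1)=1$, the inverse of $\sum\beta^iL_i(1)$ has weight $0$. Hence $\sum\beta^iK_{p,i}$ has weight $p$.

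In the formula expressing moments through cumulants, truncate every series at degree $D$ and set $\beta=1$. The error consists of boundedly many terms of degree above $D$, so it is $\lesssim d^{k-D/8}$. Lemma \ref{lem:decay} bounds $L_{\le s}-L_{\le D}$ and $L_{\le D}(1)-1$.

3. Fix $t$ and a monomial $\psi$, and put $F=L_{\le D}(g_j\psi)$. For $j>l$ we have $F=0$. For $j\le l$, identity \eqref{eq:calib} shows that $F$ is orthogonal to all polynomials in $A$ of degree at most $D-1$. One such polynomial is $L_{\le D-2}(g_j\psi)$. Therefore
\[\|F\|_{L^2}\le\|(L_{D-1}+L_D)(g_j\psi)\|_{L^2}\le d^{c_k-D/8}.\]
Now use part 2, Markov's inequality and a union bound over $j$ and the monomials. By tameness, finitely many values of $t$ control all the others.
\end{proof}

\subsection{Almost positivity}
The moment matrix of $\cL_t$ has large norm in the monomial basis, so we pass to Appell polynomials. Let $\App_t=e^{-K(\partial)}$ act on $\R[\zeta]_k$. This operator preserves the top-degree part of a polynomial. By Lemma \ref{lem:bounded}, its norm is at most $C\chi^Cd^{k/2}$. Define the symmetric form
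\[M_t(p,p')=\cL_t(\App_tp\cdot\App_tp').\]
Its generating function is $\exp(K(\theta+\theta')-K(\theta)-K(\theta'))$. So, if $p,p'$ are homogeneous with symmetric coefficient tensors $a,a'$,
\begin{equation}\label{eq:M}
M_t(p,p')=\sum_\pi\Big\langle\bigotimes_{B\in\pi}K_{|B|},\ a\otimes a'\Big\rangle.
\end{equation}
Here $\pi$ runs over the partitions of the slots in which every block meets both $a$ and $a'$. Each term is a tensor product of flattenings, and hence $\|M_t\|\le C\chi^C$. On $\Omega$ we thus have $\|M_t\|\le\Lambda$ for a constant $\Lambda$. By tameness, $M_t$ is also $C$-Lipschitz in $t$ there.

\begin{lemma}\label{lem:pos}
Let $D\ge16k+1$ and fix $\gamma>0$. Whp, $M_t\succeq-\gamma I$ for all $t\in[0,t_1]$.
\end{lemma}
\begin{proof}
By the Lipschitz bound, it suffices to treat a single $t$. Write $M=M_t$. Define $\hat M$ in the same way, with the same $\App_t$ but with $L_{\le\lfloor\log^2d\rfloor}$ in place of $\cL_t$. By Lemma \ref{lem:approx}, $\hat M-M\lesssim d^{-1/8}$.

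Put $\Phi=(I-M/\Lambda)^s$ with $s=\lceil C_1\log d\rceil$, where $C_1$ is a large constant. As $e$ runs over an orthonormal basis of $\R[\zeta]_k$, the polynomial $\sum_e(\App_t\Phi e)^2$ is nonnegative and has degree $O(\log d)$ in $A$. So \eqref{eq:calib} gives
\[\E\trace(\Phi\hat M\Phi)\ge0.\]

Let $\Omega'=\Omega\cap\{\|\hat M-M\|\le\gamma/2\}$. By Cauchy--Schwarz, the complement of $\Omega'$ contributes $o(1)$ to this expectation. Indeed, on $\Omega$ we have $\|\Phi\|\le2^s=d^{O(1)}$, while $\Pr(\Omega\setminus\Omega')=O(d^{-r})$ for every $r$. Outside $\Omega$ we have $\|\Phi\|\le(C\chi)^{Cs}$, and the tail bound for $\chi$ applies.

On $\Omega'$ the trace is at most $\sum_i(\lambda_i+\gamma/2)(1-\lambda_i/\Lambda)^{2s}$, where the $\lambda_i$ are the eigenvalues of $M$. Every term is at most $(\Lambda+\gamma)(1+\gamma/(2\Lambda))^{2s}$. A term with $\lambda_i\le-\gamma$ is at most $-\frac\gamma2(1+\gamma/\Lambda)^{2s}$. Therefore
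\[\frac\gamma2\Big(1+\frac\gamma\Lambda\Big)^{2s}\Pr\big(\Omega'\text{ and }\lambda_{\min}(M)\le-\gamma\big)\le Cd^k\Big(1+\frac\gamma{2\Lambda}\Big)^{2s}+o(1).\]
For $C_1$ large enough, the probability tends to zero.
\end{proof}

\begin{lemma}\label{lem:strict}
Let $D$ be large enough in terms of $k$. There is a constant $t_*>0$ such that whp $M_t(h,h)\ge\frac12\|h\|^2$ for all $h\in H_k$ and $t\in[0,t_*]$.
\end{lemma}
\begin{proof}
By the Lipschitz bound, it suffices to show that $M_0=I+o_P(1)$ on $H_k$. At $t=0$ we have $\mu=0$ and $z=P_2\zeta$. In the diagrams of $K_p$, each node therefore acts as $(B_j)_{j\in[l]}$. Edges in $\R^{2d}$ carry products of $P_1$ and $P_2$. Edges in $\R^l$ carry the identity and join two nodes. Wick contractions preserve this form.

Apply Lemma \ref{lem:trees} to a block of \eqref{eq:M} with at least three slots. A diagram of type (i) or (ii) then has two legs on the same side that are joined by an edge or attached to a common node. So it contracts two slots of $a$, or two slots of $a'$, with a combination of the $B_j$. For polynomials in $H_k$ this gives zero. Hence every term of \eqref{eq:M} with such a block has norm $o_P(1)$ on $H_k$.

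For two slots, Lemma \ref{lem:trees} gives $K_2=a_1P_1+a_2P_2+o_P(1)$ with scalars $a_1,a_2$. The symmetry $\zeta\mapsto-\zeta$ gives $K_1=0$. By Lemma \ref{lem:approx}, $\cL_0(|\xi|^2)$ and $\cL_0(|u|^2)$ equal $d+o_P(1)$, so $a_1,a_2\to1$. The pairings in \eqref{eq:M} thus add up to $\ip p{p'}$, with an error of norm $o_P(1)$.
\end{proof}

\subsection{Averaging over the radius}
We now finish the proof of Theorem \ref{th:gadget}. Put $\cL_t'=\cL_t\circ R_t$. This functional vanishes on $I_{t,2k}$ and satisfies $\cL'_t(1)=1$. By Lemmas \ref{lem:division} and \ref{lem:approx}, whp $\|\cL_t'-\cL_t\|\le d^{c_k-D/8}$ for all $t$. Fix $D$, depending only on $k$, so large that Lemmas \ref{lem:pos} and \ref{lem:strict} apply and that replacing $\cL_t$ by $\cL_t'$ changes $M_t$ by $o(1)$ in norm. Define
\[L(p)=\int_{t_0}^{t_1}\cL_t'\Big(p\big(z/(t\sqrt d)\big)\Big)\,dt,\qquad p\in\R[w]_{2k}.\]
Then $L(1)=1$, and $L$ satisfies the equations of \eqref{eq:gadget} exactly.

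Let $p\in\R[w]_k$. The polynomial $p_t=t^kp(z/(t\sqrt d))$ depends polynomially on $t$. The operator $R_t\App_t$ on $H_k$ is the identity plus a map that lowers the degree, so it has a tame inverse. Hence $h_t:=(R_t\App_t)^{-1}R_tp_t\in H_k$ is tame, and $p_t-\App_th_t\in I_{t,k}$. It follows that
\[\cL_t'(p_t^2)=\cL_t'\big((\App_th_t)^2\big)=M_t(h_t,h_t)+o(1)\|h_t\|^2.\]
The quantities $L(p^2)$ and, when $\deg p\le k-1$, $L((\eta-|w_2|^2)p^2)$ both have the form $\int_{t_0}^{t_1}\varpi(t)\cL_t'(p_t^2)\,dt$. The weights are $\varpi=t^{-2k}$ and $\varpi=t^{-2k}(\eta-t^{-2})$ respectively, and both are positive on $(t_0,t_1]$.

Put $\varphi(t)=M_t(h_t,h_t)+\gamma\|h_t\|^2$. This function is tame. It is nonnegative on $[0,t_1]$ by Lemma \ref{lem:pos}, and at least $\frac12\|h_t\|^2$ on $[0,t_*]$ by Lemma \ref{lem:strict}. Equivalence of norms on tame functions, used twice, gives
\[\int_{t_0}^{t_1}\varpi\varphi=\int_{t_0}^{t_1}\varpi|\varphi|\ge c\max_{[0,t_*]}|\varphi|\ge\frac c2\max_{[0,t_*]}\|h_t\|^2\ge c'\max_{[0,t_1]}\|h_t\|^2.\]
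The constant $c'>0$ does not depend on $p$, $d$ or $\gamma$. Consequently
\[\int_{t_0}^{t_1}\varpi(t)\,\cL_t'(p_t^2)\,dt\ge\big(c'-C\gamma-o(1)\big)\max_{[0,t_1]}\|h_t\|^2.\]
For a small fixed $\gamma$ and large $d$, the right side is nonnegative for all $p$ at once. Thus whp $L$ is feasible at order $k$ for \eqref{eq:gadget}.\qed

\end{document}
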